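# Stochastic CCA with Batch Normalization: When the Unbiased Loss Leaks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Eckart–Young (EY) loss of Chapman, Wells and Lawry Aguila makes Deep Canonical Correlation Analysis (CCA) an unconstrained problem, with an unbiased estimate built from two independent mini-batches. That guarantee concerns encoders which see one input at a time. We ask what the loss selects when the encoder sees its whole mini-batch, as it does under batch normalization.

We solve the two-batch problem exactly. Its spectrum consists of products of the canonical correlations $\rho_k$, and a $K$-dimensional encoder departs from CCA at every batch size $M\ge3$ once $\rho_K<\rho_1^2$. For a bivariate Gaussian, an optimal 2048-dimensional encoder uses only 16 canonical functions. By contrast, the biased same-batch loss recovers CCA, with squared error $O(1/M)$, even when all batch-dependent encoders are allowed. A mixture of the two losses recovers CCA at every width if and only if the same-batch weight is at least $2\rho_1/(1+\rho_1)$. This yields a critical number of devices for unsynchronized batch normalization. We also find the limiting threshold for shuffled batch normalization.

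## 1 Introduction

Many methods in multiview and self-supervised learning (SSL) aim to learn the leading canonical functions of a pair of views. Their objectives involve covariance matrices, and substituting mini-batch covariances introduces bias. Chapman et al. (2024) remove this bias from their EY loss by multiplying covariance estimates from two independent mini-batches.

Their analysis treats the encoder as a function of a single input. An encoder with batch normalization (BN; Ioffe & Szegedy, 2015), such as a standard ResNet, is a function of the whole batch. Practitioners know that such networks can lower an SSL loss by exploiting the other samples, and have developed several remedies (Wu & Johnson, 2021). *What does the EY loss learn when the encoder can see its batch?*

The mechanism is as follows. Let $\phi_1,\psi_1$ be the leading canonical functions. The batch statistics

$$s=M^{-1/2}\sum_m\phi_1(X_m),\qquad t=M^{-1/2}\sum_m\psi_1(Y_m)\tag{1}$$

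have correlation $\rho_1$ for every $M$. The features $s\,\phi_1(X_m)$ and $t\,\psi_1(Y_m)$ therefore have correlation close to $\rho_1^2$. Within one batch they are multiples of the leading features. Averaged over batches, they are asymptotically uncorrelated with the leading features. Whether they are rewarded depends on how the covariance penalty is estimated.

Section 2 places the implementations of the EY loss in a one-parameter family. Section 3 gives our results. We find all minimizers of the two-batch loss, determine how much same-batch penalty excludes every form of batch dependence, and apply this to BN networks. Section 5 works through the Gaussian case. Full proofs are in the appendices.

## 2 A common framework for batch encoders

### 2.1 Background: nonlinear CCA

Let $X,Y$ be random vectors. We assume that the operator $Tg=\mathbb E[g(Y)\mid X]$ between the two $L^2$ spaces is compact. Write its singular system as $(\rho_k,\phi_k,\psi_k)_{k\ge0}$, in decreasing order, with $\rho_0=1$ and $\phi_0=\psi_0=1$. If the rank is finite, later $\rho_k$ are zero and those indices are omitted from sums. Throughout,

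$$\rho_1<1,\qquad \rho_K>\rho_{K+1}.$$

Put $\Lambda=\operatorname{diag}(\rho_1,\dots,\rho_K)$ and $L^*=-\sum_{k=1}^K\rho_k^2$.

### 2.2 The family of losses

A batch consists of $M\ge2$ independent pairs $(X_m,Y_m)$. A **batch encoder** is a square-integrable map from $M$ inputs to $\mathbb R^{M\times K}$ that is *equivariant*: permuting the inputs permutes the rows. It is **pointwise** if row $m$ depends only on input $m$. Each view has its own forward pass.

Let $J=I-\mathbf 1\mathbf 1^\top/M$. From the outputs $Z^{(1)},Z^{(2)}$ on the two views, form

$$F=\frac{JZ^{(1)}}{\sqrt{M-1}},\qquad G=\frac{JZ^{(2)}}{\sqrt{M-1}},\qquad W=\begin{pmatrix}F\\G\end{pmatrix},\qquad \hat V=W^\top W.$$

Thus $F^\top G$ is the sample cross-covariance and $\hat V$ is the sum of the two sample variances. We identify a pair of encoders with $W$ and measure distances by $\|W\|^2=\mathbb E\|W\|_F^2$. For $\tau\in[0,1]$, define

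$$\mathcal L_\tau(W)=-4\,\mathbb E\operatorname{tr}F^\top G+(1-\tau)\|\mathbb E\hat V\|_F^2+\tau\,\mathbb E\|\hat V\|_F^2 .$$

Jensen's inequality gives $\mathcal L_\tau\ge\mathcal L_0$. The family contains the expected losses of three implementations.

**Two batches ($\tau=0$):** Algorithm 1 of Chapman et al. encodes two independent batches separately and uses the penalty $\langle\hat V,\hat V'\rangle_F$.

**One batch ($\tau=1$):** the plug-in penalty is $\|\hat V\|_F^2$. This includes synchronized BN with covariances pooled over all samples.

**$N$ devices ($\tau=1/N$):** their distributed implementation averages $N$ per-device covariance matrices before squaring. With per-device BN statistics and $M$ samples per device, these matrices are independent, so the expected loss is $\mathcal L_{1/N}$.

Let $\Phi=J(\phi_k(X_m))_{m\le M,\,1\le k\le K}/\sqrt{M-1}$, define $\Psi$ likewise, and put $U=\frac1{\sqrt2}\binom{\Phi}{\Psi}$. On pointwise encoders, $\mathcal L_0$ is the population EY loss. Its minimum there is $L^*$, attained on the set of **CCA solutions**

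$$\mathcal S=\{U\Lambda^{1/2}O:\ O\text{ orthogonal}\}.$$

**Definition 2.1.** Let $M\to\infty$ and take infima over all batch encoders. A loss is *safe* if its infimum tends to $L^*$ and every sequence of encoders with loss tending to $L^*$ has $\operatorname{dist}(W,\mathcal S)\to0$. It *leaks* if the limit superior of its infimum is less than $L^*$.

When $\mathcal L_\tau$ leaks, its near-minimizers stay a fixed distance from all pointwise encoders; see (2) in Appendix A.

## 3 Optimal batch encoders

### 3.1 Exact solution of the two-batch loss

For each multiset $\{k_1,\dots,k_M\}$ of indices $k_i\ge0$ with $q$ distinct elements, take $q-1$ copies of the product $\rho_{k_1}\cdots\rho_{k_M}$. List all these numbers as $\sigma_1\ge\sigma_2\ge\cdots$. The multisets $\{k,0,\dots,0\}$ give the ordinary canonical correlations.

**Theorem 3.1 (Batch spectrum).** For every $M\ge2$,

$$\min_W\mathcal L_0(W)=-\sum_{k=1}^K\sigma_k^2 .$$

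1. If $\rho_K>\rho_1^2$, the set of minimizers is exactly $\mathcal S$.
2. If $\rho_K<\rho_1^2$ and $M\ge3$, the minimum is at most $L^*-(\rho_1^4-\rho_K^2)$, and every point of $\mathcal S$ is a strict saddle.

Appendix A describes all the minimizers. They have $\mathbb E\hat V$ of full rank, but this can conceal a severe collapse.

**Corollary 3.2 (Hidden collapse).** Let $r=\#\{k\ge1:\rho_k\ge\sigma_K\}$. Take any minimizer of $\mathcal L_0$ and fix all inputs but one. As a function of the remaining input, every entry of $F$ lies in $\operatorname{span}\{1,\phi_1,\dots,\phi_r\}$.

1. Suppose $\rho_k=\rho^k$, and let $\mathsf p$ be the partition function. Let $n$ be the least integer with $\sum_{j=1}^n\sum_{i=0}^{j-1}\mathsf p(i)\ge K$. For $M>n$ we have $r=n\sim\frac{3}{2\pi^2}\log^2K$.
2. If $\rho_k\asymp k^{-a}$ for some $a>0$, then $r=O(K/\log K)$ for every $M\ge2$.

### 3.2 The critical same-batch weight

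When $\rho_K<\rho_1^2$, set

$$\tau_K^-=\frac{2(\rho_1^2-\rho_K)}{(1+\rho_1)\rho_1},\qquad \tau_K^+=\frac{2(\rho_1^2-\rho_K)}{(1+\rho_1)(\rho_1-\rho_K)}.$$

Otherwise set both to zero.

**Theorem 3.3 (Safety and leakage).** Assume that $\phi_k,\psi_k\in L^4$ for $k\le K$.

1. If $\tau>\tau_K^+$, then $\mathcal L_\tau$ is safe. There is a constant $C$, depending only on the law of $(X,Y)$, $K$ and $\tau$, such that $|\inf\mathcal L_\tau-L^*|\le C/M$ for all large $M$. Moreover,
$$\mathcal L_\tau(W)\le\inf\mathcal L_\tau+\varepsilon\le0\quad\Longrightarrow\quad \operatorname{dist}(W,\mathcal S)^2\le C(\varepsilon+1/M).$$
2. If $\tau<\tau_K^-$, then $\mathcal L_\tau$ leaks. With $\eta=\rho_1(1+\rho_1)(\tau_K^--\tau)$,
$$\limsup_{M\to\infty}\ \inf\mathcal L_\tau\le L^*-\eta^2/12 .$$

Part 1 places no restriction on the size, smoothness or architecture of the encoders. Its proof, in Appendix B, shows that a batch-dependent feature can beat $\rho_K$ only if its sample covariances with the leading canonical functions fluctuate between batches. The same-batch penalty charges for these fluctuations.

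**Corollary 3.4 (Sharp threshold).** Suppose $T$ has infinite rank and all its singular functions lie in $L^4$. Then $\mathcal L_\tau$ is safe for every $K$ with $\rho_K>\rho_{K+1}$ if and only if

$$\boxed{\ \tau\ \ge\ \tau_c=\frac{2\rho_1}{1+\rho_1}\ }$$

*Proof.* We have $\tau_K^+<\tau_c$ for every such $K$. There are arbitrarily large such $K$, and $\tau_K^-\to\tau_c$ because $\rho_K\to0$. ∎

Training on $N$ unsynchronized devices is therefore safe at every width exactly when $N\le(1+\rho_1)/(2\rho_1)$. If $\rho_1>1/3$, two devices are already too many.

### 3.3 Application to batch normalization in SSL

Allowing all batch encoders does not overstate what BN networks can do.

**Proposition 3.5 (One BN layer suffices).** For every $M$ and $\tau$, the infimum of $\mathcal L_\tau$ is unchanged if each encoder must have the form $h\circ\mathrm{BN}\circ u$, where $u,h$ are pointwise ReLU networks of arbitrary size.

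For i.i.d. augmentations, $T$ is positive semidefinite and we may take $\phi_k=\psi_k$. All our constructions then use the same encoder on both views, so the results also hold with tied weights.

We next consider two remedies. The first keeps the two-batch estimator, and hence its unbiasedness for pointwise encoders.

**Proposition 3.6 (Joint forward pass).** Let $M\ge4$ be even. Encode the batch in one pass per view, and apply the two-batch estimator to the two halves of the output. If all output rows have norm at most $B$, the expected loss is within $64B^4/M$ of $\mathcal L_1$. Under the moment assumption of Theorem 3.3, it is therefore safe on these encoders when $B\to\infty$ and $B^4=o(M)$.

The second is a balanced version of shuffled BN (He et al., 2020). Arrange $M=N^2n$ pairs in an $N\times N$ array of cells of size $n$, with $N\ge2$. Apply one batch encoder to each row of the array in the first view, and one to each column in the second. Compute covariances over all $M$ samples.

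**Proposition 3.7 (Shuffling).** For shuffled encoders, the set of minimizers of $\mathcal L_0$ is exactly $\mathcal S$ if

$$\rho_K>\max\Big\{\rho_1\frac{N-1}{M-N},\ \rho_1^2\frac{n-1}{Nn-1}\Big\}.$$

If $\rho_K<\rho_1^2/N$, the loss leaks as $n\to\infty$.

Shuffling thus lowers the limiting threshold from $\rho_1^2$ to $\rho_1^2/N$.

## 4 Related Work

**Deep CCA and mini-batch bias:** The spectral description of nonlinear CCA goes back to Lancaster (1958), and HaoChen et al. (2021) give a related theory for SSL. Wang et al. (2015) discuss the bias of mini-batch Deep CCA. The loss studied here and its pointwise solution are due to Chapman et al. (2024), and our results do not contradict theirs. Dai et al. (2026) compute $O(1/M)$ biases for Barlow Twins and a VICReg variant, including the effect of batch standardization in the loss, and propose an unbiased VICReg. Those expansions hold a pointwise feature map fixed. We optimize over the batch dependence itself, which produces an effect that does not decay with $M$.

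**Leakage through BN:** The phenomenon is known empirically. He et al. (2020) address it by shuffling and Chen et al. (2020) by synchronizing statistics. Wu & Johnson (2021, Section 6.2) review the evidence. We know of no earlier characterization of the optimal leaking encoders or of thresholds for these remedies.

**Unordered samples:** Products of canonical correlations are the singular values of $T^{\otimes M}$, the fact behind tensorization of maximal correlation (Witsenhausen, 1975). The closest mathematical work concerns the broken sample problem (Bai & Hsing, 2005; Jiao et al., 2025). There these products measure the dependence between two unordered samples, and Jiao et al. use the statistics (1) as tests. That problem involves invariant functions of a batch, whereas ours involves centred equivariant functions and a quartic penalty. The symmetric expansions we use are classical (Hoeffding, 1948; Dynkin & Mandelbaum, 1983). Proposition 3.5 is a BN analogue of the theorem of Segol & Lipman (2020) that one pooling layer gives equivariant universality.

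## 5 A worked example

Let $(X,Y)$ be standard bivariate Gaussian with correlation $\rho\in(0,1)$. By Mehler's formula, $\rho_k=\rho^k$ and the $\phi_k$ are normalized Hermite polynomials, so all our assumptions hold. With $M=256$, Corollary 3.2 gives the following values for every $\rho$.

| Width $K$ | 50 | 512 | 2048 | 8192 |
|---|---|---|---|---|
| Canonical functions used, $r$ | 7 | 12 | 16 | 20 |

**Observations:** A pointwise optimum of width 2048 spans $\phi_1,\dots,\phi_{2048}$. For a batch optimum with the other inputs fixed, every coordinate is orthogonal to $\phi_{17},\dots,\phi_{2048}$.

**Devices:** Take $\rho=1/2$, so that $\tau_c=2/3$. At $K=3$ we have $(\tau_K^-,\tau_K^+)=(1/3,4/9)$, so two devices are safe and four leak. At $K=5$ we have $\tau_K^-=7/12$, so two devices leak.

## 6 Conclusion

For pointwise encoders, the same-batch variance term is a bias of order $1/M$. For batch encoders, the same term prevents one feature from being counted many times. The weight it needs at all widths is exactly $2\rho_1/(1+\rho_1)$.

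Our results concern expected losses and training-mode outputs. They do not say whether SGD finds the leaking solutions, which amplify batch fluctuations of size $M^{-1/2}$. At a fixed width we also leave open the interval $[\tau_K^-,\tau_K^+]$, whose length is $O(\rho_K)$.

## A The batch spectrum

### A.1 Reduction to an eigenvalue problem

Let $\mathcal H$ be the Hilbert space of pairs $w=(f,g)$, where $f$ and $g$ are equivariant $\mathbb R^M$-valued functions of the first and second view respectively, each with entries summing to zero. The inner product is $\langle w,w'\rangle=\mathbb E[w\cdot w']$. Define

$$\mathcal A(f,g)=\big(\mathbb E[g\mid X_1,\dots,X_M],\ \mathbb E[f\mid Y_1,\dots,Y_M]\big).$$

This is a self-adjoint contraction, and it is compact because $T^{\otimes M}$ is. The columns $W_j$ of $W$ are arbitrary elements of $\mathcal H$, their Gram matrix is $\mathbb E\hat V$, and

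$$\mathcal L_0(W)=-2\sum_j\langle W_j,\mathcal AW_j\rangle+\|\mathbb E\hat V\|_F^2 .$$

The following is the Hilbert space version of Proposition 3.1 of Chapman et al.

**Lemma A.1.** Let $\mathcal A$ be compact and self-adjoint, with largest eigenvalues $a_1\ge\dots\ge a_K>0$. Then $\min\mathcal L_0=-\sum_ka_k^2$. Up to right multiplication by an orthogonal matrix, the minimizers have columns $\sqrt{a_k}\,w_k$, where the $w_k$ are orthonormal and $\mathcal Aw_k=a_kw_k$.

*Proof.* After a rotation, $W_k=\sqrt{\lambda_k}\,w_k$ with the $w_k$ orthonormal and the $\lambda_k$ decreasing. Ky Fan's inequality and summation by parts give $\sum_k\lambda_k\langle w_k,\mathcal Aw_k\rangle\le\sum_k\lambda_ka_k$. Hence $\mathcal L_0\ge\sum_k(\lambda_k-a_k)^2-\sum_ka_k^2$, and the stated columns attain $-\sum_ka_k^2$. Any minimizer has $\lambda_k=a_k$, and its first-order condition is $\mathcal AW_k=\lambda_kW_k$. ∎

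Suppose $W=W'+W''$ is split along a closed $\mathcal A$-invariant subspace and its orthogonal complement. The two Gram matrices add and $\|\mathcal A\|\le1$, so

$$\mathcal L_\tau(W)\ge\mathcal L_0(W)\ge\mathcal L_0(W')-2\|W''\|^2.\tag{2}$$

Pointwise encoders form such a subspace, which justifies the remark after Definition 2.1.

### A.2 Proof of Theorem 3.1

A *type* $\alpha=(\alpha_0,\alpha_1,\dots)$ records how often each index occurs in a word $(k_1,\dots,k_M)$. Its *degree* is $M-\alpha_0$, and we write $\rho^\alpha=\prod_k\rho_k^{\alpha_k}$. Let $e_\alpha(x)$ be the sum of $\prod_m\phi_{k_m}(x_m)$ over words of type $\alpha$, scaled to unit $L^2$ norm. Define $e'_\alpha(y)$ using the $\psi_k$. Both families are orthonormal, and $(e_\alpha,e'_\alpha)$ is a singular pair of $T^{\otimes M}$ with value $\rho^\alpha$.

We use the same notation for words of length $M-1$, and write $\alpha-1_k$ for the type with one $k$ removed. A fraction $\alpha_k/M$ of the words of type $\alpha$ have $k$ in position $m$. Therefore

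$$e_\alpha(x)=\sum_{k:\alpha_k>0}\sqrt{\alpha_k/M}\;\phi_k(x_m)\,e_{\alpha-1_k}(x_{-m}).\tag{3}$$

For $\alpha_k>0$, define the equivariant function

$$u_{\alpha,k}=M^{-1/2}\big(\phi_k(x_m)\,e_{\alpha-1_k}(x_{-m})\big)_{m=1}^M,$$

and define $v_{\alpha,k}$ likewise on the second view. These families are orthonormal.

An equivariant $g$ is determined by its first entry, which is symmetric in the last $M-1$ inputs. Expanding that entry in the singular system of $T^{\otimes M}$ gives

$$\mathbb E[g\mid X_1,\dots,X_M]=\sum_{\alpha,k}\rho^\alpha\langle g,v_{\alpha,k}\rangle\,u_{\alpha,k}.$$

It remains to impose centring. The entries of $u_{\alpha,k}$ sum to a multiple of $e_\alpha$, and (3) shows that the multiple is $\sqrt{\alpha_k}$. Equation (3) also gives $\sum_k\sqrt{\alpha_k}\,u_{\alpha,k}=e_\alpha\mathbf 1$. So $\sum_kc_ku_{\alpha,k}$ is centred exactly when $\sum_k\sqrt{\alpha_k}\,c_k=0$, and every centred $f$ satisfies

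$$\sum_k\sqrt{\alpha_k}\,\langle f,u_{\alpha,k}\rangle=0.\tag{4}$$

The same holds on the second view. The positive spectral subspace of $\mathcal A$ is thus the orthogonal sum of the spaces

$$\mathcal E_\alpha=\Big\{\sum_kc_k(u_{\alpha,k},v_{\alpha,k}):\ \sum_k\sqrt{\alpha_k}\,c_k=0\Big\}.$$

The eigenvalue on $\mathcal E_\alpha$ is $\rho^\alpha$, and its dimension is $\#\{k:\alpha_k>0\}-1$. So the positive eigenvalues are the $\sigma_k$, and Lemma A.1 gives the minimum and all minimizers.

Types of degree one give the pointwise eigenvectors, the first $K$ of which are the columns $U_k$ of $U$. Every other eigenvalue is at most $\rho_1^2$. This proves part 1.

For $M\ge3$, the multiset $\{1,1,0,\dots,0\}$ gives a unit eigenvector $w$ with eigenvalue $\rho_1^2$. Replacing the last column of $U\Lambda^{1/2}$ by $\rho_1w$ proves the bound in part 2. The point $U\Lambda^{1/2}$ is stationary, and adding $bw$ to its last column changes the loss by $-2(\rho_1^2-\rho_K)b^2+b^4$. It is therefore a strict saddle, as are its rotations. ∎

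### A.3 Proof of Corollary 3.2

The columns of a minimizer lie in the sum of the $\mathcal E_\alpha$ with $\rho^\alpha\ge\sigma_K$. Such types contain only the indices $0,\dots,r$, which proves the first claim.

For part 1, let $j<M$. Types with $\rho^\alpha=\rho^j$ correspond to partitions of $j$, and each contributes its number of distinct parts. Exactly $\mathsf p(j-k)$ partitions contain the part $k$, so the multiplicity of $\rho^j$ is $\sum_{i<j}\mathsf p(i)$. Hence $\sigma_K=\rho^n$ and $r=n$. The asymptotic follows from $\log\mathsf p(n)\sim\pi\sqrt{2n/3}$ (Hardy & Ramanujan, 1918).

For part 2, put $z=\sigma_K^{-1/a}$, so that $r=O(z)$. There are $\Omega(z\log z)$ pairs $1\le k<l$ with $\rho_k\rho_l>\sigma_K$. Each gives an eigenvalue above $\sigma_K$, so $z\log z=O(K)$. ∎

## B The critical weight

Constants in this appendix depend only on the law of $(X,Y)$, $K$ and $\tau$, and $M$ is sufficiently large. Write $\delta_k=\rho_k-\rho_K$ for $1\le k\le K$, and $\Delta=\operatorname{diag}(\delta_k)$.

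### B.1 Batch-dependent correlation forces fluctuation

**Lemma B.1.** Let $\tau>\tau_K^+$. There are $\gamma,C>0$ with the following property. For $w\in\mathcal H\cap L^4$, let $p=U^\top w$, a random vector in $\mathbb R^K$. Put $\bar p=\mathbb Ep$ and $w^\perp=w-U\bar p$. Then

$$\langle w,\mathcal Aw\rangle\le\rho_K\|w\|^2+\sum_{k=1}^K\delta_k\big(\bar p_k^2+\tau\operatorname{Var}p_k\big)-\gamma\|w^\perp\|^2+\frac CM\|w\|^2 .$$

*Proof.* **Choice of cut-off.** Fix $\tau'\in(\tau_K^+,\tau)$. Choose $\theta$ with $\max(\rho_{K+1},\rho_1\rho_K)<\theta<\rho_K$, close enough to $\rho_K$ that

$$\rho_k\mu-\theta\le\tfrac12\tau'\delta_k(1+\mu)\qquad\text{for }1\le k\le K,\ 0\le\mu\le\rho_1.\tag{5}$$

To see that this is possible, note that (5) is separately affine in $\mu$ and in $\rho_k\in[\rho_K,\rho_1]$. It holds when $\mu=0$ and when $\rho_k=\rho_K$. At the remaining corner, $\mu=\rho_k=\rho_1$, it holds strictly for $\theta=\rho_K$ because $\tau'>\tau_K^+$. Set $\gamma=\rho_K-\theta$.

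**Spectral splitting.** Let $\mathcal I$ be the set of types of degree at least two with $\rho^\alpha>\theta$. They use only indices at most $K$ and have degree at most $\log\theta/\log\rho_1$. So $|\mathcal I|$ is bounded independently of $M$.

The $U_k$ are orthonormal eigenvectors, and $\bar p_k=\langle U_k,w\rangle$. Writing $\Pi_\alpha$ for the projection onto $\mathcal E_\alpha$, we get

$$\langle w,\mathcal Aw\rangle\le\sum_{k=1}^K\rho_k\bar p_k^2+\theta\|w^\perp\|^2+\sum_{\alpha\in\mathcal I}(\rho^\alpha-\theta)\|\Pi_\alpha w\|^2.\tag{6}$$

The first two terms add up to $\rho_K\|w\|^2+\sum_k\delta_k\bar p_k^2-\gamma\|w^\perp\|^2$. For $w=(f,g)$, equation (4) gives

$$\|\Pi_\alpha w\|^2=\tfrac12\sum_{k:\alpha_k>0}\big(\langle f,u_{\alpha,k}\rangle+\langle g,v_{\alpha,k}\rangle\big)^2.$$

If $\alpha$ has degree $d$, then (4) and Cauchy–Schwarz give $\langle f,u_{\alpha,0}\rangle^2\le\frac d{M-d}\|f\|^2$, and likewise for $g$. The terms with $k=0$ therefore contribute $O(\|w\|^2/M)$.

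**Comparison with sample covariances.** Fix $\alpha\in\mathcal I$ and $k\ge1$ with $\alpha_k>0$. Let $\beta$ be obtained from $\alpha$ by replacing one $k$ with $0$. Then $\beta$ has positive degree, $\mu:=\rho^\beta\le\rho_1$, and $\rho^\alpha=\rho_k\mu$. By (3),

$$\phi_k(x_m)e_\beta(x)=\sqrt{\frac{\beta_0}M}\,\phi_k(x_m)e_{\alpha-1_k}(x_{-m})+\sum_{l\ge1:\,\beta_l>0}\sqrt{\frac{\beta_l}M}\,(\phi_k\phi_l)(x_m)\,e_{\beta-1_l}(x_{-m}).$$

Here $\beta_0/M=1-O(1/M)$. The last sum has $L^2$ norm $O(M^{-1/2})$, by independence and the fourth-moment assumption. So the vector $(\phi_k(x_m)e_\beta(x))_m/\sqrt{M-1}$ is within $O(M^{-1/2})$ of $u_{\alpha,k}$ in $L^2$.

Put $a=\mathbb E[(\Phi_k\cdot f)e_\beta]$ and $b=\mathbb E[(\Psi_k\cdot g)e'_\beta]$. Since $f$ and $g$ are centred, it follows that

$$\langle f,u_{\alpha,k}\rangle+\langle g,v_{\alpha,k}\rangle=a+b+O(M^{-1/2}\|w\|).$$

By Young's inequality, the square of the left side is at most $(\tau/\tau')(a+b)^2+C\|w\|^2/M$.

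**Bessel's inequality.** As $\beta$ ranges over types of positive degree, the variables

$$\xi_\beta=\frac{e_\beta+e'_\beta}{\sqrt{2(1+\rho^\beta)}}$$

are orthonormal with mean zero. We have $p_k=(\Phi_k\cdot f+\Psi_k\cdot g)/\sqrt2\in L^2$. Conditioning on one view gives $\mathbb E[(\Phi_k\cdot f)e'_\beta]=\mu a$ and $\mathbb E[(\Psi_k\cdot g)e_\beta]=\mu b$. Therefore

$$\mathbb E[p_k\xi_\beta]^2=\tfrac14(1+\mu)(a+b)^2 .$$

By (5), the pair $(\alpha,k)$ contributes at most $\tau\delta_k\,\mathbb E[p_k\xi_\beta]^2+C\|w\|^2/M$ to (6). For fixed $k$, distinct $\alpha$ give distinct $\beta$, and $\sum_\beta\mathbb E[p_k\xi_\beta]^2\le\operatorname{Var}p_k$. Summing proves the lemma. ∎

### B.2 Proof of Theorem 3.3, part 1

The matrix $U^\top U$ is an average of two sample covariance matrices with mean $I$. Finite fourth moments give

$$\mathbb E\|U^\top U-I\|_F^2=O(1/M).\tag{7}$$

Hence $\mathcal L_\tau(U\Lambda^{1/2})=L^*+O(1/M)$, which is the upper bound on the infimum.

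For the lower bound it suffices to consider $W$ with $\mathcal L_\tau(W)\le0$. Then $W\in L^4$, since $\tau>0$. Also $0\ge\mathcal L_0(W)\ge-2\|W\|^2+\|W\|^4/K$, so $\|W\|^2\le2K$.

Put $Q=U^\top W$, $P=\mathbb EQ$ and $W^\perp=W-UP$. Right multiplication by an orthogonal matrix preserves both the loss and the distance to $\mathcal S$. By the polar decomposition we may assume that $P$ is symmetric positive semidefinite.

**The two-batch penalty.** Expand $\|\mathbb E\hat V-\Lambda\|_F^2\ge0$, then use $\|W_j\|^2\ge\sum_kP_{kj}^2$ and the symmetry of $P$:

$$\|\mathbb E\hat V\|_F^2\ge L^*+2\sum_j\rho_j\|W_j\|^2\ge L^*+2\rho_K\|W\|^2+2\sum_{k,j}\delta_kP_{kj}^2.\tag{8}$$

**The same-batch penalty.** Fix a batch. Let $\lambda_k$ and $\kappa_k$ be the decreasing eigenvalues of $\hat V$ and $\Delta^{1/2}U^\top U\Delta^{1/2}$. Von Neumann's trace inequality gives

$$\sum_{k,j}\delta_kQ_{kj}^2=\operatorname{tr}(U\Delta U^\top WW^\top)\le\sum_k\kappa_k\lambda_k .$$

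Sum the inequalities $\lambda_k^2\ge2(\rho_K+\kappa_k)\lambda_k-(\rho_K+\kappa_k)^2$ to obtain

$$\|\hat V\|_F^2\ge2\rho_K\|W\|_F^2+2\sum_{k,j}\delta_kQ_{kj}^2-\|\rho_KI+\Delta^{1/2}U^\top U\Delta^{1/2}\|_F^2 .$$

The last matrix has mean $\Lambda$. Taking expectations and using (7),

$$\mathbb E\|\hat V\|_F^2\ge L^*+2\rho_K\|W\|^2+2\sum_{k,j}\delta_k\big(P_{kj}^2+\operatorname{Var}Q_{kj}\big)-C/M.\tag{9}$$

**Combining the bounds.** Add $(1-\tau)$ times (8) to $\tau$ times (9), and apply Lemma B.1 to each column of $W$. The terms involving $\rho_K$ and $\delta_k$ cancel, leaving

$$\mathcal L_\tau(W)\ge L^*+2\gamma\|W^\perp\|^2-C/M .$$

This proves the lower bound. It also shows that an $\varepsilon$-minimizer has $\|W^\perp\|^2\le C(\varepsilon+1/M)$.

Since $\mathcal L_0(UP)=L^*+\|P^2-\Lambda\|_F^2$, inequality (2) then gives $\|P^2-\Lambda\|_F^2\le C(\varepsilon+1/M)$. With $D=P-\Lambda^{1/2}$,

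$$\langle P^2-\Lambda,D\rangle_F=\langle PD+D\Lambda^{1/2},D\rangle_F\ge\sqrt{\rho_K}\,\|D\|_F^2 .$$

Thus $\|D\|_F^2\le\|P^2-\Lambda\|_F^2/\rho_K$. The result follows from $\operatorname{dist}(W,\mathcal S)^2\le\|W^\perp\|^2+\|D\|_F^2$. ∎

### B.3 Proof of Theorem 3.3, part 2

Here $\rho_K<\rho_1^2$, so $K\ge2$. Let $E_{kl}$ denote the matrix units, and put $A(s)=(\Lambda/2)^{1/2}+bsE_{1K}$. Clip the statistics (1) to $[-R,R]$, obtaining $s_R,t_R$. Then $F=\Phi A(s_R)$ and $G=\Psi A(t_R)$ define batch encoders.

As $M\to\infty$, the matrices $\Phi^\top\Phi$, $\Psi^\top\Psi$ and $\Phi^\top\Psi$ converge in $L^2$ to $I$, $I$ and $\Lambda$. The pair $(s,t)$ converges in law to a standard Gaussian pair with correlation $\rho_1$, which we denote by the same letters. Let $M\to\infty$ with $R$ fixed, and then let $R\to\infty$ by dominated convergence.

The reward term tends to $-4\,\mathbb E\operatorname{tr}A(s)^\top\Lambda A(t)=2L^*-4b^2\rho_1^2$. The penalty tends to $\|\mathbb EV\|_F^2+\tau\,\mathbb E\|V-\mathbb EV\|_F^2$, where

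$$V=\Lambda+b\sqrt{\rho_1/2}\,(s+t)(E_{1K}+E_{K1})+b^2(s^2+t^2)E_{KK}.$$

We have $\operatorname{Var}(s+t)=2(1+\rho_1)$ and $\operatorname{Var}(s^2+t^2)=4(1+\rho_1^2)$. The limiting loss is therefore

$$L^*-2b^2\big[2(\rho_1^2-\rho_K)-\tau\rho_1(1+\rho_1)\big]+4b^4\big[1+\tau(1+\rho_1^2)\big]\le L^*-2\eta b^2+12b^4 .$$

Take $b^2=\eta/12$. ∎

## C Batch normalization

### C.1 Proof of Proposition 3.5

In each channel, BN subtracts the batch mean and divides by $\sqrt{\text{batch variance}+\epsilon_0}$, for a fixed $\epsilon_0>0$. Let $q=2$ if $\tau=0$, and $q=4$ otherwise. The loss is finite exactly on $L^q$ and is continuous there. It suffices to approximate a centred equivariant $F\in L^q$.

Take increasing finite partitions of the input space that generate the Borel sets. Conditioning on the cells of all $M$ inputs preserves centring and equivariance, and converges to $F$ in $L^q$. So we may assume that row $m$ of $F$ depends only on the cell $a$ of $x_m$ and the cell frequencies $(\pi_c)$ in the batch.

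Let $u$ be the one-hot encoding of the cell. Row $m$ of $\mathrm{BN}\circ u$ has coordinates

$$z_c=\frac{\mathbf 1_{\{c=a\}}-\pi_c}{\sqrt{\pi_c(1-\pi_c)+\epsilon_0}} .$$

If $\pi_a<1$, then $z_a$ is the only positive coordinate. The other coordinates determine the frequencies, because $\pi\mapsto\pi/\sqrt{\pi(1-\pi)+\epsilon_0}$ is strictly increasing. If $\pi_a=1$, then $z=0$, and $F=0$ by centring.

Hence row $m$ of $\sqrt{M-1}\,F$ is a function of $z$. As $z$ takes finitely many values, a ReLU network $h$ interpolates this function. Finally, replace $u$ by ReLU networks converging to it almost surely. BN is continuous with bounded output, so bounded convergence completes the proof. ∎

### C.2 Proof of Proposition 3.6

Let $z^{(i)}_a$ be output row $a$ of view $i$, and put

$$V_{ab}=\tfrac12\sum_{i=1}^2(z^{(i)}_a-z^{(i)}_b)(z^{(i)}_a-z^{(i)}_b)^\top .$$

On any set of rows, $\hat V$ is the average of $V_{ab}$ over pairs in that set. The rows are exchangeable, so the two-half penalty has mean $\mathbb E\langle V_{12},V_{34}\rangle_F$.

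The plug-in penalty averages $\langle V_{ab},V_{cd}\rangle_F$ over all pairs of pairs. Disjoint pairs give the same mean as above, and at most a fraction $4/M$ overlap. Every term lies in $[0,16B^4]$, so the expected penalties differ by at most $64B^4/M$. The reward is also an average over pairs of rows, so its expectation is unchanged.

As $B\to\infty$, truncated pointwise CCA solutions have expected loss tending to $L^*$. Safety now follows from Theorem 3.3 with $\tau=1$. ∎

### C.3 Proof of Proposition 3.7

Let $f,g$ be centred output columns of the two shuffled encoders. Take their Hoeffding decompositions $f=\sum_Sf^S$ and $g=\sum_Sg^S$ over subsets $S$ of the batch. The terms with $S=\emptyset$ vanish by centring. Different subsets are orthogonal within and across views, and

$$|\mathbb E[f^S\cdot g^S]|\le\rho_1^{|S|}\|f^S\|\|g^S\|.$$

**Degree $d\ge2$.** The term $f^S$ vanishes unless $S$ lies in a row of the array, and by symmetry its norm then depends only on $d=|S|$. The same holds for $g$ and columns. Only sets inside a cell contribute to the covariance. Among the $d$-subsets of rows, they make up a fraction

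$$N\binom nd\Big/\binom{Nn}d\le\frac{n-1}{Nn-1}.$$

So the degree-$d$ parts have correlation at most $\rho_1^2(n-1)/(Nn-1)$ in absolute value.

**Degree one.** Let $\Pi_{\rm r}$ and $\Pi_{\rm c}$ project onto the centred vectors that are constant on rows and on columns, respectively. They have rank $N-1$, and $\Pi_{\rm r}\Pi_{\rm c}=0$. Put $\omega=(N-1)/(M-1)$, $B_{\rm r}=\Pi_{\rm r}-\omega J$ and $B_{\rm c}=\Pi_{\rm c}-\omega J$.

By symmetry, the degree-one part of $f$ is $J(a(x_m))_m+B_{\rm r}(b(x_m))_m$ for mean-zero functions $a,b$. That of $g$ has the same form with $B_{\rm c}$. By independence of the samples, the inner product of two such terms is the trace of the product of their matrices times the covariance of their scalar functions. We compute

$$\operatorname{tr}JB_{\rm r}=\operatorname{tr}JB_{\rm c}=0,\qquad \operatorname{tr}B_{\rm r}^2=\operatorname{tr}B_{\rm c}^2=(N-1)(1-\omega),\qquad \operatorname{tr}B_{\rm r}B_{\rm c}=-(N-1)\omega .$$

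Thus the pointwise terms are orthogonal to all others, within and across views. The remaining degree-one terms have absolute correlation at most $\rho_1\omega/(1-\omega)=\rho_1(N-1)/(M-N)$. The first claim follows from Lemma A.1, applied to the conditional expectation operator compressed to the closure of the space of shuffled encoders.

**Sharpness.** Let $z_m=\phi_1(X_m)\sum_j\phi_1(X_j)$, where $j\ne m$ runs over the row containing $m$. Define $z'$ on the second view using $\psi_1$ and columns. Then

$$\mathbb E|z|^2=\mathbb E|z'|^2=M(Nn-1),\qquad \mathbb E[z\cdot z']=M(n-1)\rho_1^2 .$$

Centring removes a fraction $2/M$ of each squared norm, so the correlation of $Jz$ and $Jz'$ tends to $\rho_1^2/N$. Both have degree two and are therefore orthogonal to all pointwise features. Use them, optimally scaled, in place of the last column of $U\Lambda^{1/2}$. The loss tends to $L^*+\rho_K^2-\rho_1^4/N^2$, which is less than $L^*$. ∎
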